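\documentclass[smallextended]{svjour3}
\smartqed
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\co}{\operatorname{co}}
\newcommand{\one}{\mathbf{1}}
\journalname{}

\begin{document}

\title{Worst Cases of DC Functions under Uncertainty: Sharp Thresholds for Representation and Calculus}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Worst Cases of DC Functions under Uncertainty}
\institute{}
\maketitle

\begin{abstract}
This paper determines how much structure is left when a difference of convex (DC) function of $n$ decision variables and $q$ uncertain parameters is maximized over a compact convex uncertainty set. For $1\le s<2$, we prove that every function of smoothness $s$ on the unit cube is such a worst case if and only if $s>4n/(2n+q)$. In particular, $2n+1$ parameters produce every Lipschitz function, and $2n$ parameters do not. We also prove that the envelope formula for the worst case satisfies the chain rule along all absolutely continuous curves, for all DC data, if and only if $q\le2$. Consequences for optimality conditions in robust programming are derived, and examples illustrate the results.
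\end{abstract}

\section{Introduction}
The data of a practical optimization problem are seldom known exactly. Robust optimization protects a decision against this uncertainty by replacing each function in the model with its worst case. This leads to the problem
\[
\min\ \psi(x):=\max_{v\in V}\,\big(g(x,v)-h(x,v)\big)\quad\mbox{s.t.}\quad x\in S,\hspace{1cm}(RP_S)
\]
where $S\subseteq\R^n$ is closed and $V\subseteq\R^q$ is compact. Any theory of $RP_S$ depends on two questions. Which functions $\psi$ can occur? When do the subdifferentials of $g$ and $h$ describe the variation of $\psi$?

A maximum of finitely many DC functions is DC \cite{Hartman}, and so is the maximum of a compact family of $C^2$ functions \cite{Rock}. Pang, Razaviyayn and Alvarado \cite{PRA} considered the corresponding question for a continuum of DC functions. They identified a class for which the DC property persists, and noted that it can be lost in general. Indeed, every $L$-Lipschitz function satisfies $\varphi(x)=\max_v(\varphi(v)-L\|x-v\|)$. In this formula, however, the dependence on $v$ is as irregular as $\varphi$ itself. Further sufficient conditions appear in \cite{Correa,NPR}. Recently, Mashkoorzadeh and Movahedian \cite{MM} studied $RP_S$ for differences of tangentially convex (DTC) functions, where tangential convexity means that the directional derivative exists and is convex in the direction. Their decomposition of $\psi$ requires $\sum_{v\in V}h(x,v)$ to be finite. Their calculus assumes that $h'_x(x,v;d)$ is lower semicontinuous in $v$, which excludes even $h(x,v)=|x-v|$.

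On the second question, Pauwels \cite{Pauwels} proved that the parametric optimality formula gives a conservative field when the data are definable in an o-minimal structure; see also \cite{BPT}. He showed that this fails for general path differentiable data, already for $n=q=1$. For bilevel programs with smooth or polynomial data, the possible value functions were studied in \cite{BLPV}.

Motivated by \cite{MM}, we address both questions when $g$ and $h$ are jointly convex in $(x,v)$ and $V$ is convex. We assume neither smoothness, nor definability, nor concavity of $g-h$ in $v$. The answers depend on the number $q$ of uncertain parameters. Specifically, we:
\begin{itemize}
\item[1.] Prove that, for $1\le s<2$, all functions of smoothness $s$ on $[0,1]^n$ occur as worst cases if and only if
\[
s>\frac{4n}{2n+q}
\]
(Theorem \ref{main}). Thus all Lipschitz functions occur exactly when $q\ge2n+1$.
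\item[2.] Bound the number of peaks of a worst case (Theorem \ref{peaks}). For $q=1$ this shows that $\psi$ has smoothness $4/3$ in the mean, and this exponent is optimal.
\item[3.] Prove that the envelope formula is conservative for all DC data if and only if $q\le2$ (Theorem \ref{chain}), and draw consequences for robust optimality conditions.
\end{itemize}
To our knowledge these thresholds are new. The proofs use three classical ideas: the parametrization of a subdifferential by the proximal mapping \cite{Minty,Moreau}, the Cantor set constructions of Whitney and Kaufman \cite{Whitney,Kaufman}, and the density argument in sharp forms of Sard's theorem \cite{Bates}. The bound $q\le2$ parallels the Morse--Sard theorem for DC functions of two variables, due to Landis and to Pavlica and Zaj\'{\i}\v{c}ek \cite{PZ}. The latter authors also related DC functions to segments on convex surfaces \cite{PZ2}.

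Section \ref{pre} fixes the notation. Section \ref{max} establishes the restrictions that every max function obeys, and Section \ref{rep} proves the representation theorem. Section \ref{opt} treats the envelope formula and optimality conditions.

\section{Preliminaries}\label{pre}
This section collects the definitions and facts used below. We refer to \cite{Clarke,RW} for convex and nonsmooth analysis.

Throughout, $n,q\ge1$ and $I=[0,1]$. The closed Euclidean unit ball is $\B$, and $\B_r(x):=x+r\B$. For a set $E$, we write $|E|$ for its Lebesgue measure, $\mathcal H^d(E)$ for its Hausdorff measure, $\co E$ for its convex hull, $d_E$ for its distance function and $\one_E$ for its characteristic function. The convex and Clarke subdifferentials are $\partial$ and $\partial_C$. The letter $C$ denotes positive constants that may change from line to line.

Let $H$ be a proper lower semicontinuous convex function. Its proximal mapping $\Pi:=(\mathrm{Id}+\partial H)^{-1}$ is defined everywhere, is $1$-Lipschitz, and is the gradient of a convex function \cite{Moreau}. Hence, almost everywhere, $\nabla\Pi$ is symmetric and $0\preceq\nabla\Pi\preceq\mathrm{Id}$.

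\begin{definition}
The class $\Lip^1$ consists of the Lipschitz functions on $I^n$. For $1<s<2$, the class $\Lip^s$ consists of the restrictions to $I^n$ of differentiable functions on $\R^n$ whose gradient is H\"older continuous with exponent $s-1$.
\end{definition}

The next notion is due to Bolte and Pauwels \cite{BP}.
\begin{definition}
Let $\psi:\R^n\to\R$ be locally Lipschitz. A locally bounded multifunction $D:\R^n\rightrightarrows\R^n$ with closed graph and nonempty values is conservative for $\psi$ if, for every absolutely continuous $\gamma:I\to\R^n$ and almost every $t$,
\[
(\psi\circ\gamma)'(t)=\langle p,\gamma'(t)\rangle\qquad\forall p\in D(\gamma(t)).
\]
\end{definition}

The following lemma is a form of the rank zero case of Sard's theorem for $C^{1,1}$ mappings (cf.\ \cite{Bates}). We include the proof for completeness.
\begin{lemma}\label{flat}
Let $E\subseteq\R^q$, and let $\Phi:E\to\R^k$ satisfy $\|\Phi(y)-\Phi(y')\|\le K\|y-y'\|^2$ for all $y,y'\in E$. Then $\mathcal H^{q/2}(\Phi(E))=0$.
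\end{lemma}
\begin{proof}
Splitting $E$ into bounded parts and extending $\Phi$ by continuity, we may assume that $E$ is compact. A covering by cubes shows that $\Phi$ maps Lebesgue null sets to $\mathcal H^{q/2}$-null sets. So it suffices to consider the set $E_0$ of density points of $E$.

Fix $y\in E_0$ and $m\in\mathbb N$. If $y'\in E$ and $d:=\|y'-y\|$ is small, then each point of $[y,y']$ is within $d/m$ of $E$. Hence $y$ and $y'$ are joined in $E$ by $m$ steps of length at most $3d/m$, and $\|\Phi(y')-\Phi(y)\|\le9Kd^2/m$. Thus $\operatorname{diam}\Phi(E\cap\B_t(y))=o(t^2)$.

Given $\varepsilon>0$, the Vitali covering lemma provides disjoint balls $\B_{t_i}(y_i)$, with $y_i\in E_0$ and $t_i\le1$, such that the balls $\B_{5t_i}(y_i)$ cover $E_0$ and $\operatorname{diam}\Phi(E\cap\B_{5t_i}(y_i))\le\varepsilon t_i^2$. Since $\sum_i(\varepsilon t_i^2)^{q/2}\le C\varepsilon^{q/2}$, the result follows.
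\qed
\end{proof}

\section{Max Function}\label{max}
In this section we show that a max function cannot have too many peaks. We make the following assumptions.
\begin{enumerate}
\item[$(A_1)$] The set $V\subseteq\R^q$ is nonempty, compact and convex.
\item[$(A_2)$] The functions $g,h:\R^n\times\R^q\to\R$ are convex.
\end{enumerate}
Put $H(x,v):=h(x,v)$ for $v\in V$ and $H(x,v):=+\infty$ otherwise. Define
\begin{equation}\label{psi}
\psi(x):=\max_{v\in V}\big(g(x,v)-h(x,v)\big),
\end{equation}
and let $V(x)$ be the set of maximizers. Then $\psi$ is locally Lipschitz, and
\begin{equation}\label{basic}
H(x,v)\ge g(x,v)-\psi(x)\quad\forall(x,v),\qquad\mbox{with equality if }v\in V(x).
\end{equation}
We denote by $\W(n,q)$ the class of restrictions to $I^n$ of all functions (\ref{psi}) whose data satisfy $A_1$ and $A_2$.

\begin{remark}
Many nonconvex uncertainty sets are covered as well. If $\Theta:\R^q\to\R^{q'}$ has DC components and $f$ is DC, then $f(x,\Theta(v))$ is DC \cite{Hartman}. Hence the worst case of $f$ over $\Theta(V)$ belongs to $\W(n,q)$.
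\end{remark}

The first lemma gives a simple way to produce members of $\W(n,q)$.
\begin{lemma}\label{cone}
Let $\varphi$ be $L$-Lipschitz on $I^n$. Let $\Phi:\R^q\to I^n$ and $a:\R^q\to\R$ be $C^2$ with bounded second derivatives, and suppose that $a\le\varphi\circ\Phi$. Assume that for each $x\in I^n$ there is $v_x\in V$ with $\Phi(v_x)=x$ and $a(v_x)=\varphi(x)$. Then, for large $K$, the functions
\[
g(x,v):=a(v)+K\|v\|^2,\qquad h(x,v):=L\|x-\Phi(v)\|+K\|v\|^2
\]
satisfy $A_2$, and $\psi=\varphi$ on $I^n$.
\end{lemma}
\begin{proof}
For large $K$, the function $g$ and all the functions $\langle p,x-\Phi(v)\rangle+K\|v\|^2$, $p\in L\B$, are convex. The supremum of the latter is $h$. For $x\in I^n$ we have $(g-h)(x,v)\le\varphi(\Phi(v))-L\|x-\Phi(v)\|\le\varphi(x)$, with equality at $v=v_x$.
\qed
\end{proof}

The next example shows that one parameter can destroy the DTC property.
\begin{example}
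Let $n=q=1$, $V=I$ and $\varphi=-d_E$, where $E=\{0,1,\frac12,\frac14,\ldots\}$. The graph of $\varphi$ over $(0,1]$ is a chain of segments, the $j$th of length $O(2^{-j/2})$. Traverse the $j$th segment as $v$ runs through $[\frac1{j+1},\frac1j]$, using a rescaling of a fixed smooth step function that is constant near both ends. This gives a $C^\infty$ curve $(\Phi,a)$, constant on each side of $I$. By Lemma \ref{cone}, $\varphi\in\W(1,1)$. Since $\varphi(x)/x$ oscillates between $0$ and $-\frac13$ as $x\downarrow0$, the directional derivative $\varphi'(0;1)$ does not exist.
\end{example}

Nevertheless, some structure survives. Fix a constant $L\ge1$.
\begin{definition}
Let $0<r\le1$ and $0<\alpha\le L$. A point $e\in I^n$ is an $(r,\alpha)$-peak of $\psi$ if there are $t\in(0,r]$ and an affine function $\ell$ with $\|\nabla\ell\|\le L$ such that
\[
(\psi-\ell)(x)\le(\psi-\ell)(e)-\alpha t\qquad\mbox{whenever }\|x-e\|=t.
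\]
We write $N(r,\alpha)$ for the largest number of $(r,\alpha)$-peaks whose mutual distances are at least $15r$.
\end{definition}

\begin{theorem}\label{peaks}
Suppose that $A_1$ and $A_2$ hold. Then:
\begin{enumerate}
\item[(i)] $N(r,\alpha)\,\alpha^n(\alpha r)^{q/2}\le C$, where $C$ depends only on $n,q,L,V$ and a bound for $\partial g$ on $[-1,2]^n\times V$.
\item[(ii)] $N(r,\alpha)\,\alpha^n(\alpha r)^{q/2}\to0$ as $r/\alpha\to0$.
\end{enumerate}
\end{theorem}
\begin{proof}
Take $N(r,\alpha)$ peaks with mutual distances at least $15r$, and put $\rho:=\sqrt{\alpha r}$. We attach a box in $\R^n\times\R^q$ to each peak and compare volumes.

\emph{Step 1: $H$ grows away from a peak.} Let $e$ be one of the peaks, with associated $t$ and $\ell$. Let $c$ maximize $\psi-\ell$ over $\B_t(e)$; it is an interior point of this ball. Choose $v_e\in V(c)$ and $\xi\in\partial g(c,v_e)$, and put $z_e:=(c,v_e)$ and $\zeta_e:=\xi-(\nabla\ell,0)$. By (\ref{basic}), for all $z=(x,v)$,
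\[
R(z):=H(z)-H(z_e)-\langle\zeta_e,z-z_e\rangle\ge(\psi-\ell)(c)-(\psi-\ell)(x).
\]
The convex function $R$ vanishes at $z_e$ and is nonnegative nearby, so $R\ge0$ everywhere. Moreover, $R\ge\alpha t$ on the cylinder $\{\|x-e\|=t\}$. If $\|x-c\|\ge2r$, the segment $[z_e,z]$ meets this cylinder at a point $z_e+\tau(z-z_e)$ with $0<\tau\le2t/\|x-c\|$, and convexity gives $\alpha t\le\tau R(z)$. Therefore
\begin{equation}\label{growth}
R(z)\ge\tfrac\alpha2\|x-c\|-\alpha r\qquad\forall z=(x,v).
\end{equation}

\emph{Step 2: the boxes.} Let $\Pi=(X,Y)$ be the proximal mapping of $H$, and put $w_e=(b_e,y_e):=z_e+\zeta_e$. For $w=(b,y)$ and $z=\Pi(w)$ we have $w-z\in\partial H(z)$. Hence
\begin{align*}
R(z)&\le\langle w-z-\zeta_e,z-z_e\rangle=\langle w-w_e,z-z_e\rangle-\|z-z_e\|^2\\
&\le\|b-b_e\|\,\|X(w)-c\|+\tfrac14\|y-y_e\|^2.
\end{align*}
Combining this with (\ref{growth}) and $\|c-e\|\le r$, we obtain for every $\Lambda\ge1$
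\begin{equation}\label{box}
\|X-e\|\le(5+\Lambda^2)r\quad\mbox{on}\quad P_e(\Lambda):=\B_{\alpha/4}(b_e)\times\B_{\Lambda\rho}(y_e).
\end{equation}
All boxes with $\Lambda\rho\le L$ lie in one ball $\Omega$, which depends only on the quantities listed in (i). By (\ref{box}), the boxes $P_e(1)$ are pairwise disjoint. This proves (i).

\emph{Step 3: $X$ depends only weakly on $y$.} Fix $\Lambda\ge1$ and let $\varepsilon:=\sqrt{r/\alpha}\to0$. Then $\rho=\alpha\varepsilon\to0$, so eventually $P_e(\Lambda)\subseteq\Omega$. By (\ref{box}), the function $m:=\sum_e\one_{P_e(\Lambda)}$ is bounded by a constant $C_\Lambda$. Put $\kappa:=\operatorname{div}_bX$. Since $0\preceq\nabla\Pi\preceq\mathrm{Id}$, we have almost everywhere $\kappa\ge0$ and
\[
\|\nabla_yX\|^2\le\|\nabla_bX\|\,\|\nabla_yY\|\le\kappa.
\]
Apply the divergence theorem to $X(\cdot,y)-e$ on $\B_{\alpha/4}(b_e)$. By (\ref{box}), the mean of $\kappa$ over $P_e(\Lambda)$ is at most $C_\Lambda r/\alpha$. Summing over $e$ gives $\int m\kappa\le C_\Lambda\varepsilon^2$. We use the Cauchy--Schwarz inequality on $\{0<\kappa\le\varepsilon\}$, and the bound $\sqrt\kappa\le\varepsilon^{-1/2}\kappa$ on $\{\kappa>\varepsilon\}$, to get
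\begin{equation}\label{small}
\int m\|\nabla_yX\|\le C_\Lambda\varepsilon\,\big|\Omega\cap\{0<\kappa\le\varepsilon\}\big|^{1/2}+C_\Lambda\varepsilon^{3/2}=o(\varepsilon).
\end{equation}
The last equality holds because the function $\kappa$ does not depend on $r$ or $\alpha$.

\emph{Step 4: the long boxes are almost disjoint.} By (\ref{box}), the Lipschitz function $u_e:=\max\{\|X-e\|-6r,0\}$ vanishes on $P_e(1)$. The Poincar\'e inequality in the variable $y$ therefore gives
\[
\int_{P_e(\Lambda)}u_e\le C_\Lambda\rho\int_{P_e(\Lambda)}\|\nabla_yX\|.
\]
Since $\rho/r=1/\varepsilon$, it follows from (\ref{small}) that $\sum_e|P_e(\Lambda)\cap\{u_e>r\}|=o(1)$. The sets $\{u_e\le r\}=\{\|X-e\|\le7r\}$ are pairwise disjoint. Hence $\sum_e|P_e(\Lambda)|\le|\Omega|+o(1)$, and so
\[
\limsup_{r/\alpha\to0}N(r,\alpha)\,\alpha^n\rho^q\le C\Lambda^{-q},
\]
with $C$ independent of $\Lambda$. Letting $\Lambda\to\infty$ proves (ii).
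\qed
\end{proof}

For a single parameter, Theorem \ref{peaks} yields a gain of regularity.
\begin{corollary}\label{third}
Let $q=1$ and let $d$ be a coordinate vector of $\R^n$. Then
\[
\int_{I^n}|\psi(x+rd)+\psi(x-rd)-2\psi(x)|\,dx\le Cr^{4/3},\qquad 0<r\le1.
\]
\end{corollary}
\begin{proof}
The constant in Theorem \ref{peaks}(i) is uniform over the lines parallel to $d$ that meet $I^n$, so we may assume that $n=1$. Let $L\ge1$ be a Lipschitz constant of $\psi$ on $[-1,2]$, and put $\Delta(x):=\psi(x+r)+\psi(x-r)-2\psi(x)$. If $x\in I$ and $\Delta(x)\le-2\alpha r<0$, then $\alpha\le L$ and $x$ is an $(r,\alpha)$-peak, with $\ell$ the secant through $x\pm r$. Such points form a set of measure at most $30rN(r,\alpha)\le Cr^{1/2}\alpha^{-3/2}$. Thus
\[
\int_I\max\{-\Delta,0\}\le2r\int_0^\infty\min\{1,Cr^{1/2}\alpha^{-3/2}\}\,d\alpha\le Cr^{4/3}.
\]
Since $\psi$ is Lipschitz, $\int_I\Delta=O(r^2)$, and the estimate follows.
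\qed
\end{proof}

\section{Representation by Max Functions}\label{rep}
This section contains the main result. We prove necessity first, and then give one construction for Lipschitz functions and another for smoother ones.

\subsection{Functions That Are Not Worst Cases}
\begin{proposition}\label{nec}
If $1\le s\le4n/(2n+q)$, then $\Lip^s\not\subseteq\W(n,q)$.
\end{proposition}
\begin{proof}
First let $s=1$, so that $q\le2n$. Take a compact nowhere dense set $F\subseteq(0,1)^n$ with $|F|>0$. Choose inductively pairwise disjoint balls $\B_{t_i}(e_i)\subseteq(0,1)^n\setminus F$ whose centers accumulate at every point of $F$, and define the $1$-Lipschitz function
\[
\varphi(x):=\sup_i\max\{t_i-\|x-e_i\|,0\}.
\]
Suppose that $\varphi=\psi$ on $I^n$. For each $r$, all but finitely many $e_i$ are $(r,1)$-peaks. Hence $F$ is covered by $N(r,1)$ balls of radius $15r$, and $N(r,1)\ge r^{-n}/C$. This contradicts Theorem \ref{peaks}(ii).

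Now let $s>1$; note that $s<2$. Take a smooth $15\mathbb Z^n$-periodic function $u$ with $u(0)=1$ that vanishes on the unit sphere. Put $r_j:=2^{-j^2}$ and
\begin{equation}\label{weier}
\varphi(x):=\sum_{j\ge1}r_j^s\,u(x/r_j).
\end{equation}
Since $\sum_jr_j^{s-1}\min\{1,\delta/r_j\}\le C\delta^{s-1}$ for all $\delta>0$, we have $\varphi\in\Lip^s$. Let $e\in15r_j\mathbb Z^n$ satisfy $\B_{r_j}(e)\subseteq I^n$, and let $\ell$ be the tangent function at $e$ of the sum of the first $j-1$ terms. Its slope is bounded independently of $j$ and $e$. On $\B_{r_j}(e)$,
\[
|\varphi(x)-\ell(x)-r_j^su(x/r_j)|\le C\big(r_{j-1}^{s-2}r_j^2+r_{j+1}^s\big)=o(r_j^s).
\]
Suppose that $\varphi=\psi$ on $I^n$. For large $j$, all these points $e$ are $(r_j,\alpha_j)$-peaks with $\alpha_j:=r_j^{s-1}/2$. Consequently
\[
N(r_j,\alpha_j)\,\alpha_j^n(\alpha_jr_j)^{q/2}\ge C^{-1}r_j^{(s(2n+q)-4n)/2}\ge C^{-1}.
\]
As $r_j/\alpha_j\to0$, this again contradicts Theorem \ref{peaks}(ii).
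\qed
\end{proof}

\subsection{Lipschitz Functions}
Both constructions store digits of $x$ in a Cantor set of scenarios. Let $M\ge2$ be the $q$th power of an integer, and put
\[
\rho_j:=(3M^{n/q})^{-j}.
\]
A word $\sigma=(m_1,\ldots,m_j)$ of length $|\sigma|=j$ has letters $m_l\in\{0,\ldots,M-1\}^n$. Deleting its last letter gives the word $\sigma^-$.

Set $Q_\emptyset:=I^q$. Given a cube $Q_\tau$ of side $\rho_{j-1}$, divide it into $M^n$ equal subcubes, one for each $\sigma$ with $\sigma^-=\tau$. Let $Q_\sigma$ be the closed cube of side $\rho_j$ concentric with the corresponding subcube. By rescaling a fixed function, choose a smooth $\theta_\sigma:\R^q\to[0,1]$ that equals $1$ on $Q_\sigma$ and is supported in the interior of that subcube. The functions $\theta_\sigma$ with $|\sigma|=j$ have disjoint supports, and $\|\nabla^i\theta_\sigma\|\le C\rho_j^{-i}$ for $i\le2$. Every infinite word has a \emph{code point} in $I^q$, namely the common point of the cubes $Q_\sigma$ of its initial words.

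\begin{proposition}\label{lip}
Let $q\ge2n+1$ and $V\supseteq I^q$. Every $L$-Lipschitz function $\varphi$ on $I^n$ admits $\Phi$ and $a$ as in Lemma \ref{cone}, with $\nabla\Phi(v_x)=0$ and $\nabla a(v_x)=0$ for all $x\in I^n$.
\end{proposition}
\begin{proof}
Choose $M$ with $9M^{2n/q-1}<1$. For $|\sigma|=j\ge0$, put
\[
x_\sigma:=\sum_{l\le j}m_lM^{-l},\qquad\Gamma_\sigma:=\big(x_\sigma,\ \varphi(x_\sigma)-L\sqrt n\,M^{1-j}\big),
\]
and define
\[
(\Phi(v),a(v)):=\Gamma_\emptyset+\sum_{j\ge1}\sum_{|\sigma|=j}\theta_\sigma(v)(\Gamma_\sigma-\Gamma_{\sigma^-}).
\]
The $j$th inner sum has $C^2$ norm at most $CM^{-j}\rho_j^{-2}=C(9M^{2n/q-1})^j$, so the series converges in $C^2$.

Write $x\in I^n$ as $\sum_lm_lM^{-l}$, and let $v_x$ be the code point of $(m_l)$. At $v_x$ the series telescopes to $(x,\varphi(x))$. Each $\theta_\sigma(v_x)$ is $0$ or $1$, so each $\nabla\theta_\sigma(v_x)$ vanishes.

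If $v$ is not a code point, then $(\Phi(v),a(v))\in[\Gamma_{\sigma^-},\Gamma_\sigma]$ for some $\sigma$. Both $x_{\sigma^-}$ and $x_\sigma$ are then within $\sqrt n\,M^{1-|\sigma|}$ of $\Phi(v)\in I^n$. So the last coordinates of $\Gamma_{\sigma^-}$ and $\Gamma_\sigma$ are at most $\varphi(\Phi(v))$, and hence $a(v)\le\varphi(\Phi(v))$.
\qed
\end{proof}

\subsection{Functions with H\"older Continuous Gradient}
When $q\le2n$, a scenario cannot store all the digits of $x$ in this way. We let it store a fixed fraction of each digit. The scenario is then active on a whole Cantor set of decisions, and $h$ must concentrate its curvature near this set. The next lemma provides the building block.

\begin{lemma}\label{bump}
There is $c_n>0$ with the following property. For every $M>8$ there is a smooth $G:\R^n\to\R$, supported in $(-\frac M2,\frac M2)^n$, such that $\nabla^2G\succeq-\mathrm{Id}$ on $\R^n$ and $\nabla^2G\succeq2c_nM\,\mathrm{Id}$ on $[-2,2]^n$.
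\end{lemma}
\begin{proof}
Fix a smooth $\omega:\R^n\to[0,1]$ that is supported in $(-\frac12,\frac12)^n$ and equals $1$ on $[-\frac14,\frac14]^n$. Let $\nu(x):=\sqrt{1+\|x\|^2}$, whose Hessian is positive definite. On the support of $\omega(\cdot/M)$ we have $\nu\le CM$ and $\|\nabla\nu\|\le1$. Hence the Hessian of $M\omega(x/M)\nu(x)$ differs from $M\omega(x/M)\nabla^2\nu(x)$ by a matrix that is bounded independently of $M$ and vanishes on $[-2,2]^n$. Multiply this function by a small constant depending only on $n$.
\qed
\end{proof}

\begin{proposition}\label{holder}
Let $1<s<2$, $s>4n/(2n+q)$ and $\varphi\in\Lip^s$. There are $g,h$ satisfying $A_2$ such that $\psi=\varphi$ on $I^n$ whenever $V\supseteq I^q$.
\end{proposition}
\begin{proof}
\emph{Step 1: digits.} The hypothesis allows us to choose $\beta$ with $2-s<\beta<\min\{1,sq/(2n)\}$. Put $B:=M\lceil M^{1/\beta-1}\rceil$, a multiple of $M$ lying between $M^{1/\beta}$ and $2M^{1/\beta}$. Fix $M>8$ so large that
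\begin{equation}\label{choice}
\mu:=2B^{2-s}\le c_nM,\qquad\lambda:=18M^{2n/q}B^{-s}<1.
\end{equation}
From now on, constants may depend on $M$, $B$ and $\varphi$, but not on $j$. With $r_j:=B^{-j}$ we have
\begin{equation}\label{ident}
r_j^{s-2}=2^{-j}\mu^j,\qquad\mu^jr_j^2\rho_j^{-2}=\lambda^j,\qquad r_j^s\rho_j^{-2}=2^{-j}\lambda^j.
\end{equation}
For $\sigma=(m_1,\ldots,m_j)$, let $E_\sigma$ be the set of points $\sum_{l\le j}d_lr_l$, where $d_l\in\{0,\ldots,B-1\}^n$ and $d_l\equiv m_l\pmod M$ in each coordinate. In particular, $E_\emptyset=\{0\}$. Define
\[
U_j:=\bigcup_{|\sigma|=j}\big(E_\sigma+[-2r_j,2r_j]^n\big)\times Q_\sigma.
\]
Let $j\ge1$. Since $M$ divides $B$, any two points of $E_\sigma$ differ by an element of $Mr_j\mathbb Z^n$. Also $E_\sigma\subseteq E_{\sigma^-}+[0,r_{j-1}]^n$ and $Mr_j\le r_{j-1}$. Therefore the cells
\[
\big(c+Mr_j(-\tfrac12,\tfrac12)^n\big)\times\operatorname{supp}\theta_\sigma,\qquad|\sigma|=j,\ c\in E_\sigma,
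\]
are pairwise disjoint and contained in $U_{j-1}$. They cover $U_j$.

\emph{Step 2: convex functions with large curvature on $U_j$.} With $G$ from Lemma \ref{bump}, put
\[
Z_j(x,v):=r_j^2\sum_{|\sigma|=j}\sum_{c\in E_\sigma}\theta_\sigma(v)\,G\Big(\frac{x-c}{r_j}\Big),\qquad j\ge1.
\]
Each term is supported in its own cell. On that cell, the Hessian form of $Z_j$ at a vector $(\xi,\eta)\in\R^n\times\R^q$ is
\[
\nabla^2Z_j[\xi,\eta]=\theta_\sigma\langle\nabla^2G\,\xi,\xi\rangle+2r_j\langle\nabla G,\xi\rangle\langle\nabla\theta_\sigma,\eta\rangle+r_j^2G\,\langle\nabla^2\theta_\sigma\,\eta,\eta\rangle.
\]
The sum of the last two terms is at least $-\|\xi\|^2-Cr_j^2\rho_j^{-2}\|\eta\|^2$. The first term is at least $-\|\xi\|^2$, and on $U_j$ it is at least $2\mu\|\xi\|^2$ by (\ref{choice}). Thus, everywhere,
\[
\nabla^2Z_j[\xi,\eta]\ge2\big(\mu\one_{U_j}-\one_{U_{j-1}}\big)\|\xi\|^2-Cr_j^2\rho_j^{-2}\|\eta\|^2.
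\]
For $j\ge0$ define
\[
W_j(x,v):=\|x\|^2+K\|v\|^2+\sum_{l=1}^j\mu^{l-1}Z_l(x,v).
\]
In the resulting lower bound for $\nabla^2W_j$, the coefficients of $\|\xi\|^2$ telescope. By (\ref{ident}), the negative coefficients of $\|\eta\|^2$ have total size at most $C\sum_l\lambda^l$. So for a large $K$, independent of $j$,
\begin{equation}\label{control}
\nabla^2W_j[\xi,\eta]\ge\mu^j\one_{U_j}\|\xi\|^2+\|\eta\|^2.
\end{equation}
Since $|\mu^lZ_l|\le C\mu^lr_l^2\le C\lambda^l$, the convex functions $W_j$ are uniformly bounded on bounded sets.

\emph{Step 3: localization of $\varphi$.} Regard $\varphi$ as a function on $\R^n$ with H\"older continuous gradient, and let $\varphi_j$ be its convolution with an even mollifier at scale $r_j$. Then $|\varphi-\varphi_j|\le Cr_j^s$, $\|\nabla\varphi-\nabla\varphi_j\|\le Cr_j^{s-1}$ and $\|\nabla^2\varphi_j\|\le Cr_j^{s-2}$. Taking $u_j:=\varphi_{j+1}-\varphi_j+C_0r_j^s$ with $C_0$ large, we obtain
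\[
\varphi=u_*+\sum_{j\ge0}u_j,\qquad u_j\ge0,\qquad\|\nabla^iu_j\|\le Cr_j^{s-i}\quad(i=0,1,2).
\]
Here $u_*$ differs from $\varphi_0$ by a constant, so its Hessian is bounded. With $\omega$ from the proof of Lemma \ref{bump}, define
\[
\chi_j(x,v):=\sum_{|\sigma|=j+1}\sum_{c\in E_\sigma}\theta_\sigma(v)\,\omega\Big(\frac{x-c}{Mr_{j+1}}\Big),\qquad f_j(x,v):=u_j(x)\chi_j(x,v).
\]
By Step 1, $0\le\chi_j\le1$ and $\chi_j$ is supported in $U_j$. The $xx$, $xv$ and $vv$ blocks of $\nabla^2f_j$ are bounded by $Cr_j^{s-2}$, $Cr_j^{s-1}\rho_j^{-1}$ and $Cr_j^s\rho_j^{-2}$, respectively. Hence (\ref{ident}) and (\ref{control}) give
\[
\big|\nabla^2f_j[\xi,\eta]\big|\le C_1\one_{U_j}\big(r_j^{s-2}\|\xi\|^2+r_j^s\rho_j^{-2}\|\eta\|^2\big)\le C_12^{-j}\,\nabla^2W_j[\xi,\eta].
\]
So each function $f_j+C_12^{-j}W_j$ is convex. Enlarge $C_1$ so that $u_*+C_1\|x\|^2$ is convex too, and set
\[
h:=C_1\|x\|^2+C_1\sum_{j\ge0}2^{-j}W_j,\qquad g:=h+u_*+\sum_{j\ge0}f_j.
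\]
The series converge locally uniformly, so $g$ and $h$ satisfy $A_2$.

\emph{Step 4: the maximum.} Since $u_j\ge0$ and $\chi_j\le1$, we have $(g-h)(x,v)\le\varphi(x)$ everywhere. Given $x\in I^n$, write $x=\sum_{l\ge1}d_lr_l$ in base $B$, and let $v\in I^q$ be the code point of $(d_l\bmod M)_{l\ge1}$. For each $j\ge0$, let $\sigma$ be the initial word of length $j+1$ and let $c:=\sum_{l\le j+1}d_lr_l\in E_\sigma$. Then $\theta_\sigma(v)=1$ and $x-c\in[0,r_{j+1}]^n$, so $\chi_j(x,v)=1$. Thus $(g-h)(x,v)=\varphi(x)$.
\qed
\end{proof}

We can now state the main theorem.
\begin{theorem}\label{main}
Let $n,q\ge1$ and $1\le s<2$. Then
\[
\Lip^s\subseteq\W(n,q)\quad\Longleftrightarrow\quad s>\frac{4n}{2n+q}.
\]
In this case, the uncertainty set may be any prescribed compact convex subset of $\R^q$ with nonempty interior. In particular, $\W(n,q)$ is the class of all Lipschitz functions on $I^n$ if and only if $q\ge2n+1$.
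\end{theorem}
\begin{proof}
Necessity is Proposition \ref{nec}. For sufficiency, an affine change of the variable $v$ makes the prescribed set contain $I^q$. If $s=1$, the inequality reads $q\ge2n+1$, and we apply Proposition \ref{lip} and Lemma \ref{cone}. If $s>1$, we apply Proposition \ref{holder}.
\qed
\end{proof}

The following example shows that Corollary \ref{third} is sharp.
\begin{example}
For $n=q=1$ the threshold is $4/3$. If $4/3<s<2$, the function (\ref{weier}) therefore belongs to $\W(1,1)$. Consider its second difference with step $r_j$. The $j$th term has $L^1(I)$ norm at least $r_j^s/C$ for large $j$, while the other terms contribute $o(r_j^s)$. Hence no exponent larger than $4/3$ is possible in Corollary \ref{third}.
\end{example}

\section{Optimality Conditions for a Robust DC Programming Problem}\label{opt}
We now turn to the second question of the Introduction. We first study the envelope formula and then apply it to $RP_S$.

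\subsection{The Envelope Formula}
Assume $A_1$ and $A_2$. For $v\in V$ define the convex set
\[
D(x,v):=\big\{a-b\ |\ (a,\eta)\in\partial g(x,v),\ (b,\eta)\in\partial H(x,v)\mbox{ for some }\eta\in\R^q\big\},
\]
and put
\[
D(x):=\co\bigcup_{v\in V(x)}D(x,v).
\]
Here $\partial H(x,v)=\partial h(x,v)+\{0\}\times N_V(v)$, where $N_V$ is the normal cone. The vectors $a,b,\eta$ are thus locally bounded. It follows that both multifunctions are locally bounded and have closed graphs.

\begin{remark}\label{compare}
The set $D(x)$ is contained in $\co\bigcup_{v\in V(x)}(\partial_xg(x,v)-\partial_xh(x,v))$, which is the set used in \cite{MM}. The common component $\eta$ is essential, as an example from \cite{Pauwels} shows. For $g=0$, $h=|x-v|$ and $V=I$, we have $\psi(x)=0$ and $D(x)=\{0\}$ on $(0,1)$, while the larger set is $[-1,1]$. On the other hand, $D(x,v)$ contains every $p$ with $(p,0)\in\partial_C(g-h)(x,v)-\{0\}\times N_V(v)$. So a chain rule for $D$ also applies to the parametric optimality formula of \cite{Pauwels}.
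\end{remark}

\begin{lemma}\label{touch}
Let $v\in V(x)$, let $A:\R^k\to\R^n$ be linear, and suppose that $\psi(x+At)\le\psi(x)+\langle m,t\rangle+o(\|t\|)$. Then $A^\top p=m$ for some $p\in D(x,v)$. In particular, $\emptyset\ne\partial_C\psi(x)\subseteq D(x)$ for every $x$.
\end{lemma}
\begin{proof}
Take $(a,\eta)\in\partial g(x,v)$. By (\ref{basic}), uniformly in $u\in\R^q$,
\[
H(x+At,u)\ge H(x,v)+\langle A^\top a-m,t\rangle+\langle\eta,u-v\rangle-o(\|t\|).
\]
By convexity, the last term can be dropped. As $h$ is finite, the convex sum and chain rules provide $(b,\eta)\in\partial H(x,v)$ with $A^\top b=A^\top a-m$. Take $p:=a-b$.

With $A=\mathrm{Id}$, we get $\nabla\psi(x)\in D(x)$ wherever $\psi$ is differentiable. The last assertion follows because $D$ has closed graph and convex values.
\qed
\end{proof}

The next proposition bounds the set on which the formula is ambiguous.
\begin{proposition}\label{sard}
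Let $O\subseteq\R^k$ be open and let $\gamma:O\to\R^n$. Let $T$ be the set of $t\in O$ such that $\gamma$ is differentiable at $t$ and $\gamma'(t)^\top D(\gamma(t),v)$ has nonempty interior in $\R^k$ for some $v\in V$. Then $\mathcal H^{q/2}(T)=0$.
\end{proposition}
\begin{proof}
For $t\in T$, choose $v_t\in V$ and $p_0,\ldots,p_k\in D(\gamma(t),v_t)$ such that the vectors $\gamma'(t)^\top p_i$ are affinely independent. Write $p_i=a_i-b_i$, with common second component $\eta_i$, and put $\bar b:=\sum_lb_l$ and $\bar\eta_t:=\sum_l\eta_l$. Then
\[
(p_i+\bar b,\bar\eta_t)=(a_i,\eta_i)+\sum_{l\ne i}(b_l,\eta_l)\in\partial(g+kH)(\gamma(t),v_t).
\]
So the simplex $\Sigma_t:=\bar b+\co\{p_0,\ldots,p_k\}$ satisfies $\Sigma_t\times\{\bar\eta_t\}\subseteq\partial(g+kH)(\gamma(t),v_t)$. The set $\gamma'(t)^\top\Sigma_t$ contains a ball $\B_\delta(c)$ with rational center and positive rational radius. Since $\Sigma_t$ is bounded, there is $m\in\mathbb N$ such that
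\[
\big|\langle a,\gamma(\tau)-\gamma(t)-\gamma'(t)(\tau-t)\rangle\big|\le\tfrac\delta2\|\tau-t\|
\]
for all $a\in\Sigma_t$ and all $\tau\in O\cap\B_{1/m}(t)$.

Split $T$ into countably many parts, each with constant $(c,\delta,m)$ and with diameter at most $1/m$. Let $t\ne\tau$ belong to one part, and put $u:=(\tau-t)/\|\tau-t\|$. Choose $a\in\Sigma_t$ and $\tilde a\in\Sigma_\tau$ with $\gamma'(t)^\top a=c+\delta u$ and $\gamma'(\tau)^\top\tilde a=c-\delta u$. Then $\langle\tilde a-a,\gamma(\tau)-\gamma(t)\rangle\le-\delta\|\tau-t\|$. The monotonicity of $\partial(g+kH)$ gives
\[
\delta\|\tau-t\|\le\langle\bar\eta_\tau-\bar\eta_t,v_\tau-v_t\rangle\le\tfrac14\|y_\tau-y_t\|^2,\qquad y_t:=v_t+\bar\eta_t.
\]
Thus $y_t\mapsto t$ is a well-defined mapping onto this part, and Lemma \ref{flat} applies to it.
\qed
\end{proof}

\begin{theorem}\label{chain}
The following statements hold for every $n\ge1$.
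\begin{enumerate}
\item[(i)] Under $A_1$ and $A_2$, almost every $x$ satisfies $\dim D(x,v)<q/2$ for all $v\in V(x)$.
\item[(ii)] If moreover $q\le2$, then $D$ is conservative for $\psi$, and $D(x)=\partial_C\psi(x)=\{\nabla\psi(x)\}$ for almost every $x$.
\item[(iii)] If $q\ge3$, there are data satisfying $A_1$ and $A_2$ such that no multifunction is conservative for $\psi$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Let $k:=\lceil q/2\rceil$. We may assume that $k\le n$. A convex set of dimension at least $k$ has a coordinate projection onto $\R^k$ with nonempty interior. Fix a coordinate projection $\pi$. For each $m\in\mathbb N$, the set of $x$ such that $\pi D(x,v)$ contains a ball of radius $1/m$ for some $v\in V$ is closed. Apply Proposition \ref{sard} to $\gamma(t)=x_0+\pi^\top t$. Since $q/2\le k$, the section of this set by each such $k$-plane is Lebesgue null. Fubini's theorem gives (i).

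(ii) Let $\gamma:I\to\R^n$ be absolutely continuous. As $q/2\le1$, the set $T$ of Proposition \ref{sard}, with $O=(0,1)$, is Lebesgue null. Take $t\in O\setminus T$ at which $\gamma$ and $\psi\circ\gamma$ are differentiable, and put $x:=\gamma(t)$. Since $\psi$ is locally Lipschitz,
\[
\psi(x+\tau\gamma'(t))=\psi(x)+\tau(\psi\circ\gamma)'(t)+o(|\tau|).
\]
For each $v\in V(x)$, the interval $\{\langle p,\gamma'(t)\rangle\ |\ p\in D(x,v)\}$ contains $(\psi\circ\gamma)'(t)$ by Lemma \ref{touch}. It has empty interior, so it contains no other point. Passing to the convex hull proves that $D$ is conservative. The second claim follows from (i), Lemma \ref{touch} and Rademacher's theorem.

(iii) There is a $1$-Lipschitz function $\varphi$ on $\R$ with $\partial_C\varphi\equiv[-1,1]$ \cite{Rock}. By Theorem \ref{main} in one variable, $\varphi(x_1)$ belongs to $\W(n,q)$. However, a function that admits a conservative multifunction has a single-valued Clarke subdifferential almost everywhere \cite[Theorem 1 and Corollary 1]{BP}.
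\qed
\end{proof}

\subsection{Problems with DC Objective and Constraint Functions}
Let $\psi_0,\ldots,\psi_m$ be max functions of the form (\ref{psi}). Suppose that $\psi_j$ has $q_j$ uncertain parameters, and let $D_j$ be its envelope multifunction. Consider $RP_S$ with objective $\psi_0$ and
\[
S:=\{x\ |\ \psi_j(x)\le0,\ j=1,\ldots,m\},\qquad J(x):=\{j\ge1\ |\ \psi_j(x)=0\}.
\]
Following \cite{MM}, the generalized error bound constraint qualification (GEBCQ) holds at $\bar x\in S$ if $d_S\le C\sum_{j\in J(\bar x)}\max\{\psi_j,0\}$ near $\bar x$. We call $x\in S$ stationary if
\begin{equation}\label{kkt}
0\in D_0(x)+\sum_{j\in J(x)}\lambda_jD_j(x)\qquad\mbox{for some }\lambda_j\ge0.
\end{equation}
Condition (\ref{kkt}) is necessary for optimality for any number of parameters. With at most two parameters, standard arguments turn Theorem \ref{chain} into further information.

\begin{theorem}\label{optimal}
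\begin{enumerate}
\item[(i)] Every local minimizer of $RP_S$ at which GEBCQ holds is stationary.
\item[(ii)] If $q_j\le2$ for all $j$, then $\psi_0$ is constant along every absolutely continuous curve of stationary points.
\item[(iii)] Let $m=0$ and $q_0\le2$. Consider a bounded sequence with $x_{k+1}\in x_k-t_kD_0(x_k)$, where $t_k>0$, $t_k\to0$ and $\sum_kt_k=\infty$. Then every minimizer of $\psi_0$ over the set of its cluster points is stationary.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) By exact penalization \cite[Proposition 2.4.3]{Clarke} and GEBCQ, the point $\bar x$ in question is a local minimizer of $\psi_0+K\sum_{j\in J(\bar x)}\max\{\psi_j,0\}$ for large $K$. Clarke's sum and maximum rules, together with Lemma \ref{touch}, give (\ref{kkt}).

(ii) Let $\gamma$ be such a curve. For almost every $t\in(0,1)$, the chain rule of Theorem \ref{chain}(ii) holds for all $j$. If $j\in J(\gamma(t))$, then $\psi_j\circ\gamma$ has a maximum at $t$, so $D_j(\gamma(t))$ is orthogonal to $\gamma'(t)$. Taking the inner product of (\ref{kkt}) with $\gamma'(t)$ yields $(\psi_0\circ\gamma)'(t)=0$.

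(iii) Let $\bar x$ be such a minimizer. Interpolate the sequence linearly, giving the $k$th step the duration $t_k$, and consider the time shifts that start at iterates tending to $\bar x$. The multifunction $D_0$ is locally bounded, with closed graph and convex values. By the usual compactness argument (see \cite[Theorem 4.2]{BHS}), a subsequence of the shifts converges uniformly on $I$ to a Lipschitz curve $\gamma$ with $\gamma(0)=\bar x$ and $\gamma'\in-D_0(\gamma)$ almost everywhere. All values of $\gamma$ are cluster points. Theorem \ref{chain}(ii) gives
\[
0\le\psi_0(\gamma(1))-\psi_0(\bar x)=-\int_0^1\|\gamma'(t)\|^2\,dt.
\]
Hence $\gamma$ is constant and $0\in D_0(\bar x)$.
\qed
\end{proof}

The last example shows that, with three parameters, stationarity may carry no information.
\begin{example}
Let $q\ge2n+1$ and $V=I^q$. Represent a $1$-Lipschitz function $\varphi$ by Proposition \ref{lip} and Lemma \ref{cone}. Since $\nabla\Phi(v_x)=0$ and $\nabla a(v_x)=0$, for all $x\in I^n$ we have
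\[
\partial_C(g-h)(x,v_x)=\B\times\{0\},\qquad D(x,v_x)=\B.
\]
Taking $q=2n+1$ or $q=2n+2$ shows that the dimension bound in Theorem \ref{chain}(i) is attained.

Now take $n=1$, $q=3$ and $\varphi(x)=x$, with the constraints $-x\le0$ and $x-1\le0$. The problem is to minimize $x$ over $[0,1]$, and GEBCQ holds everywhere. Yet every feasible point is stationary, so Theorem \ref{optimal}(ii) fails. By Remark \ref{compare}, no other DC decomposition of $g-h$ removes these stationary points.
\end{example}

\section{Conclusion}
The effect of taking the worst case of a jointly DC function is governed by the number $q$ of uncertain parameters. With one parameter, directional differentiability may be lost, but smoothness $4/3$ in the mean remains. With two parameters, the envelope formula is still conservative. With three, every Lipschitz function of one variable occurs. In general, all functions of $n$ variables with smoothness $s\in[1,2)$ occur exactly when $s>4n/(2n+q)$. Since DC functions are DTC, a theory of robust DC or DTC programs with $q\ge2n+1$ must either restrict the dependence on the uncertain parameters further or cover arbitrary Lipschitz objectives. We have not obtained an intrinsic description of the individual members of $\W(n,q)$ for $q\le2n$, and this remains an open question.

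\end{document}
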